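# Kullback-Leibler Divergence Estimation of Arbitrary Distributions from Nearest-Neighbour Ranks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pérez-Cruz stated that the k-nearest-neighbour estimator of the KL divergence converges almost surely, for fixed k, whenever both distributions have densities and the divergence is finite. We show that this fails as stated, and that a stronger statement holds once neighbour distances are replaced by ranks in the pooled sample. For every fixed k, the rank estimator converges almost surely for every pair of Borel probability measures on $\mathbb R^d$. No densities are needed, the divergence may be infinite, and the two sample sizes may grow in any way. Finite divergence alone gives mean-square convergence. We also prove finite-sample bias and variance bounds that need no regularity of either distribution.**

## I. Introduction

The Kullback-Leibler divergence between Borel probability measures $P$ and $Q$ on $\mathbb R^d$ is

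$$D(P\|Q)=\int\log f\,dP,\qquad f=\frac{dP}{dQ},$$

if $P\ll Q$, and is infinite otherwise. We want to estimate it from independent i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$.

Let $r_i$ and $s_i$ be the Euclidean distances from $X_i$ to its $k$th nearest neighbour among the other $X$'s and among the $Y$'s, respectively. The standard nearest-neighbour estimator [17], [7] is

$$\widehat D_k=\frac dn\sum_{i=1}^n\log\frac{s_i}{r_i}+\log\frac m{n-1}.\tag{1}$$

The main theorem of Pérez-Cruz [10, Theorem 2] asserts that (1) converges almost surely for fixed $k$ if $P$ and $Q$ have densities and $D(P\|Q)<\infty$. Its point is that the divergence can be recovered from local estimates that do not themselves converge. We show in Section II that these hypotheses are not sufficient for (1).

In this paper we keep the same two neighbours and change how their distance from $X_i$ is measured. Order the other $n+m-1$ points of the pooled sample by distance from $X_i$, and let $R_i$ and $S_i$ be the ranks of the neighbours that define $r_i$ and $s_i$. With $\psi$ the digamma function, set

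$$\widetilde D_{n,m}=\frac1n\sum_{i=1}^nT_i,\qquad T_i=\psi(S_i)-\psi(R_i)+\psi(m+1)-\psi(n).\tag{2}$$

Our main result, Theorem 2, is that $\widetilde D_{n,m}\to D(P\|Q)$ almost surely as $\min(n,m)\to\infty$, for every fixed $k$ and **with no assumption on $P$ and $Q$**. Theorem 3 adds mean-square convergence whenever the divergence is finite, and a variance of order $1/n+1/m$ whenever the $\chi^2$ divergence is finite.

The known guarantees for (1) need more. Bulinski and Dimitrov [3] prove mean-square consistency for densities under logarithmic moment conditions and integrability conditions on maximal and minimal local averages. Zhao and Lai [18] bound the variance by $O(1/n+\log^4m\,\log^2(n+m)/m)$, assuming among other things a bounded density ratio and a relation between $n$ and $m$. Berrett and Samworth [1] obtain efficient weighted versions for smooth densities. For the related entropy estimator, Devroye and Györfi [4] give strong consistency under bounded support and characterize $L^1$ consistency. Strong consistency under finite divergence is known for data-dependent partitions [16], [12], but there the number of samples per cell must grow.

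Digamma functions of neighbour counts come from Kraskov, Stögbauer and Grassberger [6]; see [5] for mixed distributions. The statistic $\psi(R_i)$ appears in the mutual information estimator of Ross [11], and [17] uses digamma corrections of counts together with distances. Stein and de Frutos [13] approximate divergences by one-dimensional rank statistics with a resolution parameter. The closest divergence estimator we know is that of Noshad et al. [9]. It counts labels among pooled neighbours, and its analysis requires $k\to\infty$ and Hölder densities bounded above and below. They leave convergence for fixed $k$ as future work, which (2) settles for the KL divergence.

Section II contains the counterexample. Section III proves the convergence theorems and discusses kernels. Section IV gives examples, and Section V concludes.

## II. Distance-based estimation for 1D data

For $d=1$, [10, eq. (13)] also considers $\widehat D=\frac1n\sum_i\log\frac{m\Delta_i'}{n\Delta_i}$. Here $\Delta_i$ is the gap between $X_i$ and its predecessor in the first sample, and $\Delta'_i$ is the length of the spacing of the second sample that contains $X_i$. For data in $(0,1)$ we take $0$ and $1$ as the outer endpoints. Theorem 1 of [10] asserts that $\widehat D-1\to D(P\|Q)$ almost surely. One example refutes both theorems. Like the entropy counterexample in [4], it uses separated intervals.

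**Theorem 1.** *There is a density on $(0,1)$ such that, with $P=Q$ and $m=n$, neither $\widehat D$ nor any $\widehat D_k$ is bounded in probability.*

*Proof:* For $j\ge1$, spread mass $2^{-j}$ uniformly on $I_j=[2^{-j},2^{-j}+\ell_j]$, where $\ell_j=\exp(-4^{j^2})$. Take $n=2^j$. Consider the event that exactly $k+1$ of the $X$'s lie in $I_j$ and all other points of both samples lie in $I_1\cup\dots\cup I_{j-1}$. Its probability is

$$\binom n{k+1}n^{-k-1}(1-2/n)^{2n-k-1}\longrightarrow\frac{e^{-4}}{(k+1)!}.$$

The density on that union is at most $1/\ell_{j-1}$. After discarding an event of probability at most $2/n$, we may therefore assume that every $Y$ is at distance at least $\eta=\ell_{j-1}n^{-3}$ from every $X$.

Then all $s_i$ and $\Delta_i'$ are at least $\eta$, and all $r_i$ and $\Delta_i$ are at most $1$. At least one $r_i$ and one $\Delta_i$ are at most $\ell_j$. Both estimators are thus at least

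$$\tfrac1n\log(1/\ell_j)+\log\eta=2^{-j}4^{j^2}-4^{(j-1)^2}-3j\log2\longrightarrow\infty.\qquad∎$$

The unrestricted almost sure limit in $(n,m)$ fails for (1) even when $P=Q$ is uniform on $(0,1)$. Given $X_1,\dots,X_n$, the variables $2ms_i$ converge in law to independent gamma variables as $m\to\infty$, so $\widehat D_k$ has a limit law that is unbounded above. The Hewitt–Savage zero-one law then gives $\limsup_m\widehat D_k=\infty$ almost surely for every $n>k$.

## III. Rank estimator for vectorial data

Since atoms are allowed, we need to break ties. Attach to each sample an independent uniform mark in $[0,1]$. We regard the samples as points of $\mathcal Z=\mathbb R^d\times[0,1]$ and keep the letters $P,Q$ for their laws. This changes neither $f$ nor the divergence. For $z=(x,u)$ and $z'=(x',u')$, let

$$\delta(z,z')=(\|x-x'\|,|u-u'|),$$

and compare these pairs lexicographically. The *ball* with centre $z$ through $w$ is $O(z,w)=\{z':\delta(z,z')\le\delta(z,w)\}$. Its *radius* is the first coordinate of $\delta(z,w)$. Ties now have probability zero.

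Let $n>k$ and $m\ge k$. Let $A_i$ be the ball with centre $X_i$ through its $k$th nearest neighbour among the other $X$'s. Let $B(z)$ be the ball with centre $z$ through its $k$th nearest $Y$, and put $B_i=B(X_i)$. The ranks in (2) are $S_i=k+N_i$ and $R_i=k+M_i$, where

$$N_i=\#\{j\le n:j\ne i,\ X_j\in B_i\},\qquad M_i=\#\{j\le m:Y_j\in A_i\}.$$

Given $X_i$ and the $Y$'s, $N_i$ is $\mathrm{Bin}(n-1,P(B_i))$. Given the $X$'s, $M_i$ is $\mathrm{Bin}(m,Q(A_i))$.

Throughout, $C$ denotes constants depending only on $d$ and $k$, $H_n$ is the $n$th harmonic number, and $\theta=(n-1)/m$. We use $\psi(j+1)-\psi(j)=1/j$ and $0\le\log j-\psi(j)\le1/j$. In particular,

$$\psi(m+1)-\psi(n)=H_m-H_{n-1}=-\log\theta+O(1/n+1/m).\tag{3}$$

Let $\Gamma_j$ be the $j$th arrival time of a unit-rate Poisson process, let $\Gamma=\Gamma_k$, and let $X\sim P$ be independent of this process.

For every $z$, the variable $Q(O(z,Y_1))$ is uniform on $[0,1]$. Indeed, its $j$th moment is the probability that $Y_1$ is the farthest from $z$ among $j+1$ samples, which is $1/(j+1)$. The same holds for $P$. Hence

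$$V_m(z):=mQ(B(z))\sim\frac{m\Gamma}{\Gamma_{m+1}},\qquad W_i:=(n-1)P(A_i)\sim\frac{(n-1)\Gamma}{\Gamma_n},\tag{4}$$

and $W_i$ is independent of $X_i$. These variables converge in law to $\Gamma$. Each of their moments, and each moment of their logarithms, is bounded in $n$ and $m$. This is an exact form of the waiting-time description in [10].

We use the bounded differences inequality [2] in the following form. Suppose that $\Phi$ is a function of $N$ independent variables, and that replacing any one of them by an independent copy changes $\Phi$ by at most $b$ almost surely. Then

$$\Pr(|\Phi-\mathbb E\Phi|>t)\le2\exp\big(-t^2/(2Nb^2)\big).\tag{5}$$

Four lemmas precede the main theorem. The first is a version of Stone's cone argument [14].

**Lemma 1.** *There is $c=c(d)$ such that, for each $w\in\mathcal Z$, the space $\mathcal Z$ splits into at most $c$ Borel cells and the following hold.*

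*(i) If $z,z'$ share a cell and $\delta(z',w)\le\delta(z,w)$, then $z'\in O(z,w)$.*

*(ii) $Q\{z:Q(O(z,w))\le a\}\le2ca$ for all $a\ge0$.*

*(iii) For samples without ties, $w$ lies in at most $c(k+1)$ of the $A_i$. Moreover, list the $X_i\ne w$ of one cell that satisfy $w\in B_i$ by increasing $\delta(X_i,w)$. Then the $t$th has $S_i\ge t$, and it has $S_i\ge t+1$ if $w\in\{X_1,\dots,X_n\}$.*

*Proof:* Write $w=(y,v)$. Split the unit sphere into finitely many Borel sets of diameter less than $1$, and group the points $(x,u)$ with $x\ne y$ by the direction of $x-y$. If $x=y+te$ and $x'=y+t'e'$ are in one group, with unit vectors $e,e'$ and $0<t'\le t$, then

$$\|x-x'\|\le(t-t')+t'\|e-e'\|<t.$$

The points with $x=y$ form two more cells, $u\ge v$ and $u<v$. This proves (i).

For (ii), let $F$ be the part of the set that lies in one cell. By (i), $Q(F)^2\le2\int_FQ(O(z,w))\,Q(dz)\le2aQ(F)$.

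For (iii), a ball with centre $X_i$ that contains $w$ contains $O(X_i,w)$. By (i), the $t$th such ball of a cell contains the $t-1$ earlier centres. This bounds $N_i$ from below, with one more point counted if $w$ is itself an $X$. Each $A_i$ contains only $k$ other $X$'s, so for these balls $t\le k+1$. ∎

Suppose now that $D(P\|Q)<\infty$, so that $\mathbb E|\log f(X)|<\infty$. For every Borel set $F$,

$$P(F)\le P(\log f>t/2)+e^{t/2}Q(F).\tag{6}$$

Let $f_t(x)$ be the ratio of the $P$-mass to the $Q$-mass of the closed Euclidean ball with centre $x$ and radius $t$. For $z=(x,u)$ define

$$f^*(z)=\sup_{t>0}f_t(x),\quad G(z)=\sup_{t>0}|\log f_t(x)|,\quad\omega(z,r)=\sup_{0<t\le r}\Big|\log\frac{f_t(x)}{f(x)}\Big|,$$

with $\omega(z,0)=0$. The differentiation and maximal theorems for Radon measures [8, Corollary 2.14 and Theorem 2.19] give $f_t\to f$ $Q$-almost everywhere as $t\downarrow0$, and

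$$Q(f^*>a)\le\frac Ca,\qquad P\Big(\sup_t\frac1{f_t}>a\Big)\le\frac Ca,\qquad\int (f^*)^2dQ\le C\int f^2dQ.\tag{7}$$

Logarithms of maximal functions are used for entropy in [4]. Here they compare $P$ directly with $Q$, so Lebesgue measure plays no role.

**Lemma 2.** *Let $D(P\|Q)<\infty$. Then $\mathbb EG(X)<\infty$ and $\mathbb EG(X)^2\le C(1+\mathbb E\log^2f(X))$. For $P$-almost every $z$, we have $\omega(z,r)\le2G(z)$ and $\omega(z,r)\to0$ as $r\downarrow0$, and every ball $O$ with centre $z$, radius $r$ and $Q(O)>0$ satisfies*

$$\frac{P(O)}{Q(O)}\le f^*(z),\qquad\Big|\log\frac{P(O)}{Q(O)}\Big|\le G(z),\qquad\Big|\log\frac{P(O)}{f(z)Q(O)}\Big|\le\omega(z,r).$$

*Proof:* By (6) and (7), $P(G>t)\le P(\log f>t/2)+Ce^{-t/2}$, which gives the moment bounds. The statements on $\omega$ follow from $f_t\to f$.

Let $x$ be in the support of $P$. If $r>0$, the mass of $O$ is a convex combination of the masses of the open and closed Euclidean balls of radius $r$, with the same weights for $P$ and $Q$. So $P(O)/Q(O)$ lies between $\lim_{t\uparrow r}f_t(x)$ and $f_r(x)$. If $r=0$, then $x$ is an atom and the ratio equals $f(x)$. ∎

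Next we average out the counts. Define

$$\phi_N(p)=\mathbb E\psi(k+\mathrm{Bin}(N,p))-\psi(k),\qquad g(\lambda)=\mathbb E\psi(k+\mathrm{Poi}(\lambda))-\psi(k),$$

and recall the elementary bound

$$\mathbb E\frac1{1+\mathrm{Bin}(N,p)}\le\frac1{(N+1)p}.\tag{8}$$

**Lemma 3.** *(i) The map $t\mapsto g(e^t)$ is nondecreasing and 1-Lipschitz.*

*(ii) $|\phi_N(p)-g(Np)|\le3/\sqrt N$ for $p\in[0,1]$, and $g(\lambda)-\log\lambda\to-\psi(k)$ as $\lambda\to\infty$.*

*(iii) $\mathbb Eg(a\Gamma)=\log(1+a)$ for $a>0$.*

*Proof:* (i) We have $\lambda g'(\lambda)=\lambda\,\mathbb E(k+\mathrm{Poi}(\lambda))^{-1}\in[0,1]$.

(ii) By (8), $0\le\phi_{j+1}(p)-\phi_j(p)=p\,\mathbb E(k+\mathrm{Bin}(j,p))^{-1}\le1/(j+1)$. If $L\sim\mathrm{Poi}(N)$, then $g(Np)=\mathbb E\phi_L(p)$. The error is therefore at most

$$\mathbb E|H_L-H_N|\le\mathbb E\Big[|L-N|\Big(\frac1{L+1}+\frac1N\Big)\Big]\le\frac{\sqrt2+1}{\sqrt N},$$

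by Cauchy–Schwarz and $\mathbb E(L+1)^{-2}\le2/N^2$. The limit follows from the case $p=1$ and (i).

(iii) Given $\Gamma$, let $L\sim\mathrm{Poi}(a\Gamma)$. Given $L$, the variable $\Gamma$ is gamma with shape $k+L$ and rate $1+a$. Hence $\psi(k)=\mathbb E\log\Gamma=\mathbb E\psi(k+L)-\log(1+a)$. ∎

The last lemma is a strong law for the waiting times. Each of its statements involves only one sample size. Its uniformity in $h$ will let us treat all ratios $n/m$ at once.

**Lemma 4.** *Let $D(P\|Q)<\infty$. With suprema over all 1-Lipschitz $h:\mathbb R\to\mathbb R$, almost surely*

$$\alpha_m:=\sup_h\Big|\int h\big(\log[mP(B(z))]\big)P(dz)-\mathbb Eh\big(\log[\Gamma f(X)]\big)\Big|\to0,$$

$$\beta_n:=\sup_h\Big|\frac1n\sum_{i=1}^nh\big(\log[(n-1)Q(A_i)]\big)-\mathbb Eh\big(\log[\Gamma/f(X)]\big)\Big|\to0.$$

*Proof:* *Step 1: replacing mass ratios by $f$.* Almost surely the radius $s(z)$ of $B(z)$ tends to zero at every point of the support of $Q$. By Lemma 2 and dominated convergence, $\int\omega(z,s(z))P(dz)\to0$.

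For the first sample, fix $\varepsilon>0$ and a compact subset $F$ of the support of $P$ in $\mathbb R^d$. Cover $F$ by finitely many Euclidean balls of radius $\varepsilon/2$ with centres in $F$. Eventually each contains $k+1$ of the $X$'s, and then $r_i\le\varepsilon$ whenever $X_i\in F$. The strong law of large numbers gives

$$\limsup_n\frac1n\sum_i\omega(X_i,r_i)\le\mathbb E\omega(X,\varepsilon)+2\,\mathbb E[G(X);X\notin F],$$

and the right side can be made arbitrarily small.

By Lemma 2 we may therefore replace $mP(B(z))$ by $V_m(z)f(z)$, and $(n-1)Q(A_i)$ by $W_i/f(X_i)$. The suprema are 1-Wasserstein distances. Convergence in this distance is equivalent to weak convergence together with uniform integrability [15, Theorem 6.9], and we verify both.

*Step 2: weak convergence.* The number $V_m(z)/m$ is the $k$th smallest of the values $Q(O(z,Y_j))$. By Lemma 1(ii), replacing one $Y_j$ changes $\mathbf 1\{V_m\le t\}$ and $\min(V_m,t)$ only on a set of $Q$-measure at most $4ct/m$. Thus $P\{z:f(z)\le a,\ V_m(z)\le t\}$ changes by at most $4cat/m$. By (4), (5) and Borel–Cantelli, it converges almost surely to $P(f\le a)\Pr(\Gamma\le t)$.

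By Lemma 1(iii), replacing one $X_j$ changes at most $1+2c(k+1)$ of the pairs $(X_i,W_i)$. In the same way, $\frac1n\#\{i:f(X_i)\le a,\ W_i\le t\}$ has the same almost sure limit. Taking all positive rational $a,t$ shows that both joint laws converge weakly to the law of $(f(X),\Gamma)$. Both coordinates of the limit are positive, so the laws of $\log(V_mf)$ and $\log(W_i/f(X_i))$ converge weakly as required.

*Step 3: uniform integrability.* The variable $\int\min(V_m,m^{1/5})\,dQ$ has mean at most $k$ and differences at most $4cm^{-3/5}$. By (5), it is almost surely eventually below $k+1$. Also,

$$\mathbb E\int(V_m-m^{1/5})^+dQ\le m^{-2}\,\mathbb E\int V_m^{11}dQ\le Cm^{-2}.$$

Hence $K=\sup_m\int V_m\,dQ$ is almost surely finite. Lemma 1(ii) and a union bound over the $Y_j$ give $Q(V_m\le a)\le2ca$. So $Q(|\log V_m|>t)\le(K+2c)e^{-t}$, and (6) yields

$$P(|\log V_m|>t)\le P(\log f>t/2)+(K+2c)e^{-t/2}.$$

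This bound is integrable over $t>0$ and independent of $m$. Since $\log f\in L^1(P)$, the functions $\log(V_mf)$ are uniformly integrable under $P$.

Next, $\Pr(W_i\le n^{-3})\le n^{-3}$, so almost surely all $W_i$ lie in $[n^{-3},n]$ for large $n$. The average $\frac1n\sum_i\min(\log^2W_i,9\log^2n)$ has bounded mean and differences at most $C\log^2n/n$. By (5), $\frac1n\sum_i\log^2W_i$ is almost surely bounded. The empirical laws of $\log f(X_i)$ are uniformly integrable by the strong law, and so those of $\log(W_i/f(X_i))$ are too. ∎

**Theorem 2.** *Let $P$ and $Q$ be any Borel probability measures on $\mathbb R^d$, and fix $k\ge1$. With probability one,*

$$\lim_{\min(n,m)\to\infty}\widetilde D_{n,m}=D(P\|Q)\in[0,\infty].$$

The null set does not depend on how $n$ and $m$ grow, so the sample sizes may even be chosen from the data.

*Proof:* Assume first that $D(P\|Q)<\infty$. Put

$$\bar S=\frac1n\sum_i\psi(S_i)-\psi(k),\qquad\bar R=\frac1n\sum_i\psi(R_i)-\psi(k),$$

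$$\sigma(\theta)=\mathbb E\log(1+\theta f(X)),\qquad\rho(\theta)=\mathbb E\log\Big(1+\frac1{\theta f(X)}\Big).$$

We have $\sigma(\theta)-\rho(\theta)=D(P\|Q)+\log\theta$. By (3), it suffices to prove that $\bar S-\sigma(\theta)\to0$ and $\bar R-\rho(\theta)\to0$.

*Step 1: conditional means.* Write $\mathcal X,\mathcal Y$ for the two sample sequences. Then

$$\mathbb E[\bar S|\mathcal Y]=\int\phi_{n-1}(P(B(z)))\,P(dz),\qquad\mathbb E[\bar R|\mathcal X]=\frac1n\sum_i\phi_m(Q(A_i)).$$

Apply Lemma 3, and Lemma 4 with $h(t)=g(\theta e^t)$ and $h(t)=g(e^t/\theta)$ respectively. For all $n$ and $m$,

$$|\mathbb E[\bar S|\mathcal Y]-\sigma(\theta)|\le\frac3{\sqrt{n-1}}+\alpha_m,\qquad|\mathbb E[\bar R|\mathcal X]-\rho(\theta)|\le\frac3{\sqrt m}+\beta_n.\tag{9}$$

*Step 2: the pairs with $m\le2n^{3/2}$.* Deleting $X_j$ removes from $n\bar S$ its own term, which lies in $[0,H_n]$. It also lowers $\psi(S_i)$ by $1/(S_i-1)$ for each $i\ne j$ with $X_j\in B_i$. By Lemma 1(iii), these decrements total at most $cH_n$. So replacing one $X_j$ changes $\bar S$ by at most $CH_n/n$. By the same lemma, replacing one $Y_j$ changes $\bar R$ by at most $C/n$. Applying (5) conditionally,

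$$\Pr(|\bar S-\mathbb E[\bar S|\mathcal Y]|>\varepsilon)\le2e^{-\varepsilon^2n/(CH_n^2)},\qquad\Pr(|\bar R-\mathbb E[\bar R|\mathcal X]|>\varepsilon)\le2e^{-\varepsilon^2\sqrt n/C}.$$

Both bounds are summable over all pairs with $m\le2n^{3/2}$. Borel–Cantelli and (9) settle these pairs.

*Step 3: the pairs with $m>2n^{3/2}$.* For fixed $n$, both $\bar S$ and $\sigma(\theta)$ are nonnegative and nonincreasing in $m$. At $m=\lceil n^{3/2}\rceil$ both tend to zero, by dominated convergence and Step 2. So both tend to zero uniformly over larger $m$.

By (9), it remains to show that $\frac1n\sum_ie_i\to0$, where

$$e_i=\psi(R_i)-\psi(k)-\phi_m(q_i),\qquad q_i=Q(A_i).$$

If $q_i\ge m^{-3/4}$ and $0<\varepsilon<1$, Chernoff's bound gives

$$\Pr(|M_i-mq_i|>\varepsilon mq_i\mid\mathcal X)\le2\exp(-\varepsilon^2m^{1/4}/3).$$

This is summable over all triples $i\le n\le m$. Thus almost surely $M_i/(mq_i)\to1$ uniformly over these indices. Since $mq_i\ge m^{1/4}$, Lemma 3(ii) gives $e_i\to0$ uniformly over them.

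If $q_i<m^{-3/4}$, put $L_i=\log[(n-1)q_i]$. As $n\le m^{2/3}$, we have $L_i\le-\frac1{12}\log m$, and so

$$|e_i|\le H_m\le2\log m\le24|L_i|.$$

For any fixed $t>0$ and large $m$, we have $|L_i|\ge2t$ and hence $|e_i|\le48(|L_i|-t)^+$. By Lemma 4, the upper limit of the contribution of these indices is at most $48\,\mathbb E(|\log[\Gamma/f(X)]|-t)^+$. Letting $t\to\infty$ completes the finite case.

*Step 4: infinite divergence.* Let $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon P$ with $0<\varepsilon<1$, so that $D(P\|Q_\varepsilon)\le\log(1/\varepsilon)$. Build an i.i.d. sequence $Y'_1,Y'_2,\dots\sim Q_\varepsilon$ by independent coin tosses. With probability $1-\varepsilon$ take the next unused $Y_j$, and otherwise take a fresh draw from $P$. Let $m'$ be the position of $Y_m$ in this sequence. Almost surely $m/m'\to1-\varepsilon$.

Adding points to the second sample can only decrease $N_i$ and increase $M_i$. If $\widetilde D'$ denotes (2) computed with the new sequence, then

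$$\widetilde D_{n,m}\ge\widetilde D'_{n,m'}+\psi(m+1)-\psi(m'+1).$$

The finite case applies along random indices, so almost surely

$$\liminf\widetilde D_{n,m}\ge D(P\|Q_\varepsilon)+\log(1-\varepsilon).$$

Let $\varepsilon\downarrow0$ along a sequence. By lower semicontinuity of the divergence, the right side tends to infinity. ∎

### A. Bias, variance and mean-square convergence

We first bound the individual terms of (2).

**Lemma 5.** *Let $D(P\|Q)<\infty$. There are variables $\xi_i\ge0$ with $\mathbb E\xi_i^4\le C$ such that each of*

$$|\psi(S_i)-\log(1+\theta)|,\qquad|\psi(R_i)-\log(1+1/\theta)|,\qquad|T_i|$$

*is at most $2G(X_i)+\xi_i$.*

*Proof:* Let $Z=(k+\mathrm{Bin}(N,p))/(1+Np)$. Then $\mathbb EZ\le k$, and $\mathbb EZ^{-1}\le2$ by (8). Hence $\mathbb E\log^4Z\le C$. With $v=mP(B_i)$, it follows that $\psi(S_i)-\log(1+\theta v)$ has fourth moment at most $C$. By Lemma 2,

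$$\Big|\log\frac{1+\theta v}{1+\theta}\Big|\le|\log v|\le G(X_i)+|\log V_m(X_i)|.$$

By (4), the first quantity is thus at most $G(X_i)$ plus a variable with fourth moment at most $C$. The second is treated in the same way, using $v=(n-1)Q(A_i)$, $1/\theta$ and $W_i$. The third follows from (3) and $\log(1+\theta)-\log(1+1/\theta)=\log\theta$. ∎

**Theorem 3.** *Let $D(P\|Q)<\infty$, $n\ge k+2$ and $m\ge k+1$.*

*(a) If $P=Q$, then $\mathbb E\widetilde D_{n,m}=0$. In general,*

$$|\mathbb E\widetilde D_{n,m}-D(P\|Q)|\le\mathbb E\omega(X_1,r_1)+\mathbb E\omega(X_1,s_1)+C(n^{-1/2}+m^{-1/2}).$$

*(b) With $\chi^2(P\|Q)=\int f^2dQ-1$,*

$$\operatorname{Var}\widetilde D_{n,m}\le C\Big(\frac{1+\mathbb E\log^2f(X)}n+\frac{1+\chi^2(P\|Q)}m\Big).$$

*(c) Even if the bound in (b) is infinite, $\mathbb E(\widetilde D_{n,m}-D(P\|Q))^2\to0$ as $\min(n,m)\to\infty$.*

*Proof:* (a) By Lemmas 2 and 3, $\mathbb E\bar S=\mathbb E\phi_{n-1}(P(B_1))$ is within $3/\sqrt{n-1}+\mathbb E\omega(X_1,s_1)$ of $\mathbb Eg(\theta f(X_1)V_m(X_1))$. By (4) and Lemma 3, the latter is within $\mathbb E|\log(\Gamma_{m+1}/m)|\le C/\sqrt m$ of $\sigma(\theta)$. The same argument compares $\mathbb E\bar R$ with $\rho(\theta)$, and (3) gives the bound.

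If $P=Q$, the masses of the balls with centre $X_1$ through the other $n+m-1$ points are i.i.d. uniform. Their order statistics are independent of their ranks, and the logarithm of the $j$th has mean $\psi(j)-\psi(n+m)$. Therefore

$$\mathbb E\psi(S_1)-\mathbb E\psi(R_1)=\mathbb E\log Q(B_1)-\mathbb E\log P(A_1)=\psi(n)-\psi(m+1).$$

(b) We use the Efron–Stein inequality in the form $\operatorname{Var}\Phi\le\sum_j\mathbb E(\Phi-\Phi_j)^2$, where $\Phi_j$ is any function that does not depend on the $j$th variable [2, Theorem 3.1]. Take $\Phi=\sum_iT_i$. Obtain $\Phi_j$ by deleting one sample point and keeping the constant $\psi(m+1)-\psi(n)$ unchanged. Primes denote quantities defined with $k+1$ in place of $k$. A deletion has five possible effects, and it suffices to bound the sum over $j$ of the squares of each.

1. *Deleting $X_j$ removes $T_j$.* By Lemma 5, $\sum_j\mathbb ET_j^2\le Cn(1+\mathbb EG(X)^2)$.

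2. *Deleting $X_j$ changes $R_i$ to $R_i'-1$ when $X_j\in A_i$, $i\ne j$.* Each $j$ affects at most $c(k+1)$ indices $i$, and each $i$ is affected by $k$ indices $j$. The sum of squares is at most $C\sum_i(\psi(R'_i)-\psi(R_i))^2$. By Lemma 5 for $k$ and $k+1$, its mean is at most $Cn(1+\mathbb EG(X)^2)$.

3. *Deleting $X_j$ lowers $S_i$ by one when $X_j\in B_i$, $i\ne j$.* Put $a_{ij}=1/(S_i-1)\le1/N_i$ in this case, and $a_{ij}=0$ otherwise. Then $\sum_ja_{ij}\le1$. Cauchy–Schwarz over the cells at $X_j$ and Lemma 1(i) give
$$\sum_j\Big(\sum_ia_{ij}\Big)^2\le2c\sum_{i,l}\mathbf 1\{X_l\in B_i\}\sum_ja_{ij}a_{lj}\le2c\sum_{i:N_i>0}\frac{N_i+1}{N_i}\le4cn.$$

4. *Deleting $Y_j$ lowers $R_i$ by one when $Y_j\in A_i$.* This changes $\psi(R_i)$ by at most $1/M_i$. The total change is at most $c(k+1)$ for each $j$, and these totals sum to at most $n$. The sum of squares is at most $c(k+1)n$.

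5. *Deleting $Y_j$ changes $S_i$ to $S_i'-1$ when $Y_j\in B_i$.* List the $J$ affected points of one cell at $Y_j$ as in Lemma 1(iii), so that $t\le S_{(t)}\le S'_{(t)}$. The $t$th increment of $\psi$ is at most $1+\log(S'_{(t)}/t)\le4(S'_{(t)}/t)^{1/4}$. Put $\Sigma=\sum_tS'_{(t)}\ge J^2/2$. By Hölder's inequality,
$$\Big(\sum_{t\le J}(S'_{(t)}/t)^{1/4}\Big)^2\le\Sigma^{1/2}\Big(\sum_{t\le J}t^{-1/3}\Big)^{3/2}\le C\Sigma^{1/2}J\le C\Sigma.$$
Each $B_i$ contains $k$ of the $Y$'s, so the sum of squares is at most $C\sum_iS'_i$.

Finally, Lemma 2 and (4) give

$$\mathbb ES'_i=k+1+(n-1)\,\mathbb EP(B'_i)\le(k+1)\Big(1+\frac nm\int ff^*dQ\Big).$$

By Cauchy–Schwarz and (7), $\int ff^*dQ\le C\int f^2dQ$. Add the five bounds, use Lemma 2 for $\mathbb EG(X)^2$, and divide by $n^2$.

(c) By Theorem 2, we only need $\widetilde D_{n,m}^2$ to be uniformly integrable. We first show that

$$\mathbb E[\,|T_1|\mid X_1]\le\kappa n\tag{10}$$

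for a constant $\kappa$ that does not depend on $n$ or $m$. From $0\le N_1\le n-1$ and $0\le M_1\le m$ we get

$$-H_{n-1}\le T_1\le H_k+[\psi(k+m)-\psi(R_1)].\tag{11}$$

The bracket is nonnegative. Given $\mathcal X$, its mean is $\phi_m(1)-\phi_m(Q(A_1))\le6-\log Q(A_1)$, by Lemma 3. Moreover,

$$-\log Q(A_1)\le-\sum_{j=2}^n\log Q(O(X_1,X_j)).$$

For every $z$, the function $Q(O(z,\cdot))$ is uniformly distributed under $Q$. Integrating (6) over $t>0$ gives $\mathbb E[-\log Q(O(z,X))]\le2\,\mathbb E\log^+f(X)+2$. This proves (10).

For $t>0$, set

$$\tau_i=\min(|T_i|,2G(X_i))\,\mathbf 1\{G(X_i)>t\},\qquad\eta_t=\mathbb E[G(X);G(X)>t].$$

Lemma 5 gives $|T_i|\le\xi_i+2t+\tau_i$. By (10), $\mathbb E\tau_1^2\le2\kappa n\eta_t$. By independence of $X_1$ and $X_2$, $\mathbb E\tau_1\tau_2\le4\eta_t^2$. Hence

$$\mathbb E\Big(\frac1n\sum_i\tau_i\Big)^2\le2\kappa\eta_t+4\eta_t^2,$$

which tends to zero as $t\to\infty$, uniformly in $n$ and $m$. So $|\widetilde D_{n,m}|$ is dominated by a variable bounded in $L^4$ plus a variable of arbitrarily small $L^2$ norm. Its square is therefore uniformly integrable. ∎

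### B. Kernels and non-vectorial data

The kernel version of (1) proposed in [10] requires a value for $d$. The dimension does not appear in (2), which uses only the order of the distances.

Suppose the data lie in a standard Borel space, such as a space of graphs or sequences, and a kernel has a Borel feature map $\varphi$ into some $\mathbb R^d$. The ranks can be computed from the kernel alone. By Theorem 2, the estimator converges almost surely to $D(P\circ\varphi^{-1}\|Q\circ\varphi^{-1})$, which equals $D(P\|Q)$ if $\varphi$ is injective. Feature distributions are typically singular, so it matters here that no densities are assumed. For a strictly decreasing radial kernel on $\mathbb R^d$, such as the Gaussian kernel, the ranks are the Euclidean ranks and Theorems 2 and 3 apply unchanged.

## IV. Examples

*Rates in the intrinsic dimension.* Suppose that for every $t\le1$ the support of $Q$ is covered by $O(t^{-d_0})$ Euclidean balls of radius $t$, where $d_0\ge2$. Suppose also that $\log f$ is Lipschitz on this support. Then $f$ is bounded and $\omega(z,r)=O(r)$.

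By (8), $q\Pr(\mathrm{Bin}(m,q)<k)\le k/m$. Summing over the cover gives $\Pr(s_1>2t)=O(t^{-d_0}/m)$, so $\mathbb Es_1=O(m^{-1/d_0})$. Likewise $\mathbb Er_1=O(n^{-1/d_0})$. Theorem 3 yields

$$\mathbb E(\widetilde D_{n,m}-D(P\|Q))^2=O(n^{-2/d_0}+m^{-2/d_0}).$$

For $d_0=d$, [18] obtains this order for (1) up to logarithmic factors, assuming smooth densities bounded above and below on regular supports. Here only the ratio $f$ has to be regular, and $d_0$ need not be known.

*Unbounded ratios.* For $P=\mathcal N(\mu,I)$ and $Q=\mathcal N(0,I)$ we have $1+\chi^2(P\|Q)=e^{\|\mu\|^2}$. The variance of (2) is therefore $O(1/n+1/m)$. As noted in [18], this pair lies outside the variance theorem proved there for (1).

*The exponent 2 is sharp for $k=1$.* Let $P\{j\}=2^{-j}$ and $Q\{j\}=2^{-j}\exp(-2^j/j^2)$ for $j\ge1$, with the remaining mass of $Q$ at $0$. Then $D(P\|Q)=\sum_jj^{-2}<\infty$.

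Fix $n\ge2$ and take $m=\lfloor1/Q\{j\}\rfloor$. With probability at least $4^{-j-1}$, both $X_1$ and $X_2$ are located at $j$ and no $Y$ is. On this event $R_1=1$, so $T_1\ge H_m-H_{n-1}$. With the lower bound in (11), this gives $\widetilde D_{n,m}\ge2^j/(nj^2)-H_{n-1}$. Hence $\limsup_m\mathbb E|\widetilde D_{n,m}|^p=\infty$ for every $p>2$ and every $n\ge2$.

*The two-sample problem.* If $P=Q$, Theorem 3 gives mean zero and variance at most $C(1/n+1/m)$, whatever the common distribution. By Chebyshev's inequality, the test that rejects when $\widetilde D_{n,m}>\sqrt{C(1/n+1/m)/\alpha}$ has level at most $\alpha$. By Theorem 2, for every $P\ne Q$ it almost surely rejects for all large $n$ and $m$.

## V. Conclusions and Further Work

The almost sure convergence claimed in [10] fails for distance-based estimators under the hypotheses given there. With ranks in place of distances, it holds for every fixed $k$, for all pairs of distributions on $\mathbb R^d$, and jointly in both sample sizes. Finite divergence suffices for mean-square convergence, and finite $\chi^2$ divergence suffices for a variance of parametric order.

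We have not studied the estimator numerically, and the constants from our covering arguments grow exponentially with $d$. Sharper constants, a central limit theorem, and bias reduction for smoother density ratios remain open.
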